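\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prob}[thm]{Problem}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title{Convex Stability Optimization of Positive Semi-Markov Jump Linear
Systems with Posynomial Data: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhao, Ogura, and Sugimoto showed that maximizing the mean decay rate of a
positive semi-Markov jump linear system under a budget reduces exactly to a
convex program, provided that the parametrization, cost, and constraints are
posynomial and the sojourn times are bounded. We give a short, self-contained
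proof of their theorem. Exactness follows by writing the Laplace transform of
the mean trajectory as a geometric series of matrices. Convexity follows from
one power series with nonnegative coefficients. No stability criterion,
Perron--Frobenius theory, or product formula is invoked. One further estimate
shows that the theorem also holds for unbounded sojourn times, if a divergent
integral is read as infeasibility. For bounded sojourn times, we also correct
and prove the companion theorem on cost minimization.
\end{abstract}

\section{Introduction}

In a Markov jump linear system~\cite{Costa}, the time spent in each mode is
exponentially distributed. Semi-Markov jump linear systems allow other
distributions, such as those of component lifetimes. The price is that the
moments of the state no longer obey, in general, a finite system of
differential equations. Antunes, Hespanha, and Silvestre~\cite{Antunes}
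analyzed these moments through Volterra equations. For positive systems with
bounded sojourn times, Ogura and Martin~\cite{OM14} characterized mean stability
by the spectral radius of a block matrix. Their method was later streamlined for
regenerative switching~\cite{OM15} and extended to Markov regenerative
switching~\cite{OP16}.

On the design side, Zhao, Ogura, and Sugimoto~\cite[Theorem~7]{ZOS} proved that,
for posynomial data and bounded sojourn times, the best decay rate within a
budget is found by a convex program. Their proof has two parts. For exactness,
they quote the stability theorem of~\cite{OM14}. For convexity, they approximate
the block matrix three times over, by the Lie product formula, by Riemann sums,
and by Taylor polynomials, and then quote Kingman's theorem~\cite{Kingman}. The
pairing of the product formula with Kingman's theorem goes back to
Cohen~\cite{Cohen}. See~\cite{Nussbaum} for a unified treatment of the theorems
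of Kingman and Cohen, and~\cite{OH,OKL} for other uses of limits of posynomials.

In this paper, we prove both parts from first principles. The stability proofs
in~\cite{OM14,OM15,OP16}, which also cover higher moments, introduce a sampled
system, establish the equivalence of several stability notions for it, and
transfer stability in each direction by comparing trajectories. We replace these
stages by the single identity~\eqref{eq:identity}. The three approximations
in~\cite{ZOS} are replaced by the exact expansion~\eqref{eq:expansion}. Besides
Tonelli's theorem and H\"older's inequality, the proof needs only the two
textbook facts in~\eqref{eq:facts}. It uses the bound on the sojourn times only
to see that certain integrals are finite, and this lets us remove the bound
afterwards.

The individual devices are not new, and our contribution is the shorter route
through them. The recursion for the means at the jump times and the strict
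comparison of spectral radii are those of
\cite[Proposition~3.8 and Corollary~1.3]{OM14}. Cutting a time integral at the
jump times is standard in Markov renewal theory~\cite{Cinlar}. It is used to
obtain an inequality in \cite[Section~4.2]{OM15}, which is the argument closest
to ours. Passing from integrability to decay is in the spirit of
Datko~\cite{Datko}. Shifting a Metzler matrix to make it nonnegative is the
uniformization trick for Markov chains. The last step of our convexity proof is
Kingman's idea of passing to matrix powers, which we write out in full.

Section~\ref{sec:main} states the problems and the theorems, and
Section~\ref{sec:proof} proves them. Section~\ref{sec:example} works out an
example in closed form.

\subsection*{Notations}
We write $\R_+$ and $\R_{++}$ for the nonnegative and the positive reals, $\one$
for the all-ones vector, and $\chi_S$ for the indicator of an event~$S$. The
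symbol $\|\cdot\|$ stands for the $1$-norm and its induced matrix norm, so that
$\|x\|=\one^\top x$ when $x\geq0$. Inequalities between vectors or matrices are
entrywise, as are the maps $\log[\cdot]$ and $\exp[\cdot]$. A Metzler matrix is
a square matrix with no negative entry off the diagonal. The spectral radius
$\rho(B)$ of a square matrix $B\geq0$ satisfies
\begin{equation}\label{eq:facts}
\rho(B)=\lim_{k\to\infty}(\one^\top B^k\one)^{1/k},
\qquad\quad
\rho(B)<1\iff\sum_{k=0}^\infty B^k\text{ converges}.
\end{equation}
These are Gelfand's formula, for the norm that sums the absolute values of the
entries, and the criterion for the geometric series \cite[Section~5.6]{HJ}. The
first shows that $0\leq B\leq B'$ implies $\rho(B)\leq\rho(B')$.

\section{Main results}\label{sec:main}

For a parameter $\theta\in\Theta\subset\R_{++}^\ell$, consider the system
\begin{equation*}
\Sigma_\theta:\quad \frac{dx}{dt}=A_{\sigma(t)}(\theta)x(t),\qquad
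x(0)=x_0\in\R^n_+,
\end{equation*}
with Metzler matrices $A_1(\theta),\dots,A_N(\theta)$, and call its solution
$x(t;x_0)$. The signal $\sigma$ is a semi-Markov process on $\{1,\dots,N\}$. It
has jump times $0=t_0<t_1<\cdots$, takes the value $\sigma_k$ on
$[t_k,t_{k+1})$, and has sojourn times $h_k=t_{k+1}-t_k$. If $\F_k$ is the
history generated by $\sigma_0,t_0,\dots,\sigma_k,t_k$, then
\begin{equation}\label{eq:kernel}
P(\sigma_{k+1}=i,\ h_k\in d\tau\mid\F_k)=p_{ji}f_{ji}(\tau)\,d\tau
\quad\text{on }\{\sigma_k=j\},
\end{equation}
where $[p_{ji}]$ is a stochastic matrix and each $f_{ji}$ is a probability
density on $(0,\infty)$. We write $E_j$ for the expectation given
$\sigma_0=j$. Note that $t_k\to\infty$ almost surely, because
$E_j[e^{-t_k}]\leq(\max_iE_i[e^{-h_0}])^k\to0$.

\begin{defn}[\cite{OM14,ZOS}]\label{def:rate}
The system $\Sigma_\theta$ is \emph{exponentially mean stable} if, for some
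$\alpha,\beta>0$, the bound $E_j\|x(t;x_0)\|\leq\alpha e^{-\beta t}\|x_0\|$
holds for all $j$, $x_0$, and $t\geq0$. Its \emph{decay rate} is
\begin{equation*}
\gamma_\theta=-\max_j\sup_{x_0\in\R^n_+}\limsup_{t\to\infty}
\frac{\log E_j\|x(t;x_0)\|}{t}.
\end{equation*}
\end{defn}

Neither notion depends on the choice of norm. Given a cost function $C$, the
authors of~\cite{ZOS} pose the following two problems.

\begin{prob}[Budget-constrained stabilization]\label{prb:budget}
Given $\bar C>0$, maximize $\gamma_\theta$ over all $\theta\in\Theta$ with
$C(\theta)\leq\bar C$.
\end{prob}

\begin{prob}[Performance-constrained stabilization]\label{prb:perf}
Given $\bar\gamma>0$, minimize $C(\theta)$ over all $\theta\in\Theta$ with
$\gamma_\theta\geq\bar\gamma$.
\end{prob}

A \emph{monomial} is a function $b\,\theta_1^{a_1}\cdots\theta_\ell^{a_\ell}$ of
positive variables, with $b>0$ and real exponents. A \emph{posynomial} is a
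finite sum of monomials~\cite{Boyd}. The hypotheses below are those of
\cite[Assumption~5]{ZOS}.

\begin{assum}\label{asm}\leavevmode
\begin{enumerate}
\item For every $j$ there is a constant Metzler matrix $M_j$ such that all
nonzero entries of $A_j(\theta)-M_j$ are posynomials.
\item The cost $C$ is a posynomial.
\item $\Theta=\{\theta\in\R^\ell_{++}:\phi_i(\theta)\leq\bar\phi_i,\
i=1,\dots,m\}$ with posynomials $\phi_i$ and constants $\bar\phi_i>0$.
\item There is a finite $T$ such that $h_k\leq T$ almost surely for all $k$.
\end{enumerate}
\end{assum}

For $g>0$, let $\A(\theta,g)$ be the $nN\times nN$ matrix with the blocks
\begin{equation}\label{eq:calA}
[\A(\theta,g)]_{ij}=p_{ji}\int_0^Te^{(A_j(\theta)+gI)\tau}f_{ji}(\tau)\,d\tau .
\end{equation}
The main theorem reads as follows.

\begin{thm}[{\cite[Theorem~7]{ZOS}}]\label{thm:main}
Under Assumption~\ref{asm}, the program
\begin{equation}\label{eq:program}
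\begin{aligned}
\underset{u\in\log[\Theta],\ v\in\R}{\text{\upshape minimize}}\quad&-v\\
\text{\upshape subject to}\quad&\log\rho(\A(\exp[u],e^v))\leq0,\\
&\log C(\exp[u])\leq\log\bar C,\\
&\log\phi_i(\exp[u])\leq\log\bar\phi_i,\quad i=1,\dots,m,
\end{aligned}
\end{equation}
is convex. If $(u^\star,v^\star)$ is a solution, then
$\theta^\star=\exp[u^\star]$ solves Problem~\ref{prb:budget}, and
$\Sigma_{\theta^\star}$ is exponentially mean stable with decay rate
$e^{v^\star}$.
\end{thm}

\begin{rmk}
We have made two conventions explicit. First, $f_{ji}$ describes the time spent
in mode $j$ before a jump to mode $i$. This is the meaning required by
\eqref{eq:calA} and by \cite[Theorem~2.5]{OM14}, although the verbal description
in~\cite{ZOS} differs. Second, the decay rate refers to the worst initial mode,
as stability does. The initial mode is left implicit in the definition of the
rate in~\cite{ZOS}. It cannot be fixed arbitrarily, since an unreachable mode
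can affect $\rho(\A)$ without affecting the trajectory.
\end{rmk}

The companion result \cite[Theorem~8]{ZOS} is printed with the constraint
$\log\rho(\A(\exp[u],e^v))\leq-\log\bar\gamma$ and a free variable $v$.
Section~\ref{sec:example} shows that it fails in that form. The corrected
statement is the following.

\begin{thm}\label{thm:perf}
Under Assumption~\ref{asm}, minimizing $\log C(\exp[u])$ over $u\in\log[\Theta]$
subject to $\log\rho(\A(\exp[u],\bar\gamma))\leq0$ is a convex program. A point
$u^\star$ solves it if and only if $\exp[u^\star]$ solves
Problem~\ref{prb:perf}.
\end{thm}

Our argument also covers untruncated distributions, including the exponential
and Weibull laws.

\begin{thm}\label{thm:unbounded}
Suppose only items 1--3 of Assumption~\ref{asm}. Take $T=\infty$
in~\eqref{eq:calA}, and set $\rho(\A(\theta,g))=+\infty$ whenever an entry of
$\A(\theta,g)$ is infinite. Then the conclusions of Theorem~\ref{thm:main} hold.
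\end{thm}

\section{Proof}\label{sec:proof}

We prove one lemma for exactness and one for convexity, both under
Assumption~\ref{asm}. Fix $c>0$ such that $M_j+cI\geq0$ for all $j$. Every
nonzero entry of $B_j=A_j(\theta)+(c+g)I$ is then a posynomial in $(\theta,g)$,
and
\begin{equation}\label{eq:shift}
e^{(A_j(\theta)+gI)\tau}=e^{-c\tau}\sum_{r=0}^\infty\frac{\tau^r}{r!}B_j^r
\ \geq\ e^{-c\tau}I\qquad(\tau\geq0).
\end{equation}
Sums, integrals, and expectations will be interchanged only for nonnegative
terms.

\begin{lem}\label{lem:exact}
Let $\theta\in\Theta$ and $g>0$.
\begin{itemize}
\item[\upshape(a)] If $g<\gamma_\theta$, then $\rho(\A(\theta,g))<1$.
\item[\upshape(b)] If $\rho(\A(\theta,g))\leq1$, then $\Sigma_\theta$ is
exponentially mean stable and $g\leq\gamma_\theta$.
\end{itemize}
\end{lem}

\begin{proof}
Draw $\sigma_0$ uniformly at random, and put $y(t)=e^{gt}x(t;\one)$ and
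$\A=\A(\theta,g)$. Between jumps, $y$ is propagated by the
matrices~\eqref{eq:shift}, so $y\geq0$. Define $z_k,w\in\R^{nN}$ by their blocks
\begin{equation*}
[z_k]_j=E\bigl[y(t_k)\chi_{\{\sigma_k=j\}}\bigr],\qquad
[w]_j^\top=E_j\int_0^{h_0}\one^\top e^{(A_j(\theta)+gI)\tau}\,d\tau .
\end{equation*}
The entries of $w$ are positive by~\eqref{eq:shift}, and finite because
$h_0\leq T$. On $\{\sigma_k=j\}$ we have
$y(t_k+\tau)=e^{(A_j(\theta)+gI)\tau}y(t_k)$ for $0\leq\tau\leq h_k$, and
$y(t_k)$ is $\F_k$-measurable. Conditioning on $\F_k$ and
using~\eqref{eq:kernel} therefore gives
\begin{equation*}
z_{k+1}=\A z_k,\qquad E\int_{t_k}^{t_{k+1}}\|y(t)\|\,dt=w^\top z_k .
\end{equation*}
Since $z_0=\one/N$, summing over $k$ yields
\begin{equation}\label{eq:identity}
J:=\int_0^\infty E\|y(t)\|\,dt=\frac1N\sum_{k=0}^\infty w^\top\A^k\one .
\end{equation}
By~\eqref{eq:facts}, $J$ is finite if and only if $\rho(\A)<1$.

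(a) If $g<\gamma_\theta$, the locally bounded function $E\|y(t)\|$ decays
exponentially, so $J$ is finite.

(b) Suppose first that $\rho(\A)<1$. By~\eqref{eq:shift}, we have
$y(s)\geq e^{-c(s-t)}y(t)$ for $s\geq t$. Integrating over $s\in[t,\infty)$
gives $E\|y(t)\|\leq cJ<\infty$. As $x_0\leq\|x_0\|\one$ and the flow preserves
order,
\begin{equation*}
E_j\|x(t;x_0)\|\leq NcJ\,e^{-gt}\|x_0\|,
\end{equation*}
which proves the claim. Now suppose that $\rho(\A)=1$, and let $0<g'<g$.
Replacing $g$ by $g'$ multiplies the integrand in~\eqref{eq:calA} by
$e^{-(g-g')\tau}<1$, so it strictly decreases each of the finitely many nonzero
entries. Hence $\A(\theta,g')\leq q\A$ for some $q<1$, and the first case
applies to $g'$. Let $g'\uparrow g$.
\end{proof}

\begin{lem}\label{lem:convex}
The functions $\log C(\exp[u])$, $\log\phi_i(\exp[u])$, and
$\log\rho(\A(\exp[u],e^v))$ are finite and convex in $(u,v)\in\R^{\ell+1}$.
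\end{lem}

\begin{proof}
In the variable $\xi=(u,v)=(\log[\theta],\log g)$, a countable sum of monomials
in $(\theta,g)$ takes the form $F(\xi)=\sum_\nu b_\nu e^{a_\nu^\top\xi}$ with
$b_\nu>0$. H\"older's inequality gives
\begin{equation}\label{eq:holder}
F(\lambda\xi+(1-\lambda)\zeta)\leq F(\xi)^\lambda F(\zeta)^{1-\lambda}
\qquad(0<\lambda<1).
\end{equation}
This settles $C$ and the $\phi_i$. Next, inserting~\eqref{eq:shift}
into~\eqref{eq:calA} gives
\begin{equation}\label{eq:expansion}
[\A(\theta,g)]_{ij}=\sum_{r=0}^\infty
\left(\frac{p_{ji}}{r!}\int_0^T\tau^re^{-c\tau}f_{ji}(\tau)\,d\tau\right)B_j^r .
\end{equation}
The coefficients are nonnegative constants. Thus each nonzero entry of $\A$ is a
countable sum of monomials, and hence so is $\one^\top\A^k\one$. By
\eqref{eq:facts} and~\eqref{eq:holder},
\begin{equation*}
\log\rho(\A)=\lim_{k\to\infty}\frac1k\log(\one^\top\A^k\one)
\end{equation*}
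is a pointwise limit of convex functions of $\xi$. All these logarithms are
finite: by~\eqref{eq:shift}, every column sum of $\A$ is at least
$\delta=\min_jE_j[e^{-ch_0}]>0$, so that $\one^\top\A^k\one\geq\delta^k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:convex}, the set $\log[\Theta]$ and the
program~\eqref{eq:program} are convex. Since $(u^\star,v^\star)$ is feasible,
$\theta^\star$ lies in $\Theta$ and meets the budget. By
Lemma~\ref{lem:exact}(b), $\Sigma_{\theta^\star}$ is exponentially mean stable
and $\gamma_{\theta^\star}\geq e^{v^\star}$. Suppose that some $\theta\in\Theta$
within the budget, possibly $\theta^\star$ itself, had
$\gamma_\theta>e^{v^\star}$. Choose $g$ strictly between these two numbers. By
Lemma~\ref{lem:exact}(a), the point $(\log[\theta],\log g)$ is feasible, which
contradicts the optimality of $v^\star$. So
$\gamma_{\theta^\star}=e^{v^\star}$ is the maximum in Problem~\ref{prb:budget}.
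\end{proof}

This completes the proof of the main theorem. The other two theorems each need
one more estimate.

\begin{proof}[Proof of Theorem~\ref{thm:perf}]
Convexity is given by Lemma~\ref{lem:convex}. It remains to see that
$\rho(\A(\theta,\bar\gamma))\leq1$ if and only if
$\gamma_\theta\geq\bar\gamma$. One direction is Lemma~\ref{lem:exact}(b). For
the other, let $0<g<\bar\gamma\leq\gamma_\theta$. Since
$\A(\theta,\bar\gamma)\leq e^{(\bar\gamma-g)T}\A(\theta,g)$,
Lemma~\ref{lem:exact}(a) gives
$\rho(\A(\theta,\bar\gamma))<e^{(\bar\gamma-g)T}$. Let $g\uparrow\bar\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unbounded}]
It suffices to revisit the two lemmas. The expansion~\eqref{eq:expansion} holds
with $T=\infty$, and its coefficients are finite because $c>0$.
By~\eqref{eq:holder}, the set of $\xi$ at which all entries of $\A$ are finite
is convex. The proof of Lemma~\ref{lem:convex} applies on this set, so
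$\log\rho(\A)$ is convex with values in $(-\infty,+\infty]$.

The identity~\eqref{eq:identity} holds in $[0,\infty]$ with the convention
$0\cdot\infty=0$. Since the entries of $w$ are positive, $J<\infty$ still forces
$\A$ to be finite and $\sum_k\A^k$ to converge. This gives
Lemma~\ref{lem:exact}(a).

For Lemma~\ref{lem:exact}(b), let $\rho(\A(\theta,g))\leq1$ and $0<g'<g$. As
before, $\rho(\A(\theta,g'))<1$. The proof therefore goes through once we know
that $w$, formed with $g'$ in place of $g$, is finite. Fix $j$, put
$\varepsilon=(g-g')/2$, and let $\eta$ be the largest real part of an eigenvalue
of $G=A_j(\theta)+gI$. There is a constant $K$ such that, whenever
$0\leq\tau\leq h$,
\begin{equation*}
\|e^{(G-2\varepsilon I)\tau}\|\leq Ke^{(\eta-\varepsilon)\tau}
\leq Ke^{-\varepsilon\tau}(1+e^{\eta h})
\leq Ke^{-\varepsilon\tau}(1+\|e^{Gh}\|).
\end{equation*}
The last step uses $e^{\eta h}=\rho(e^{Gh})$. Each entry of $[w]_j$ is thus at
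most $K\varepsilon^{-1}(1+E_j\|e^{Gh_0}\|)$. This is finite because
$e^{Gh_0}\geq0$ and $E_j[e^{Gh_0}]=\sum_i[\A(\theta,g)]_{ij}$ is finite.
\end{proof}

\begin{rmk}
No regularity of the densities was used. The proofs are unchanged if
$f_{ji}(\tau)\,d\tau$ is replaced by any probability measure on $(0,T]$, or on
$(0,\infty)$ in Theorem~\ref{thm:unbounded}. In particular, they cover
deterministic sojourn times.
\end{rmk}

\section{Numerical example}\label{sec:example}

Consider a single population ($n=1$) that receives a drug dose
$\theta\in\Theta=[2/5,2]$ at the cost $C(\theta)=\theta$. Two environments
alternate, so that $p_{12}=p_{21}=1$, and the growth rates are
\begin{equation*}
A_1(\theta)=\theta^{-1}-2,\qquad A_2(\theta)=\theta^{-1}-4 .
\end{equation*}
Put $\psi(s)=\int_0^1e^{s\tau}d\tau$, and take the densities
$f_{12}(\tau)=e^{-\tau}/\psi(-1)$ and $f_{21}(\tau)=1$ on $(0,1]$. Then
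Assumption~\ref{asm} holds. With $d=g+\theta^{-1}-3$, we find
\begin{equation*}
\A(\theta,g)=\begin{bmatrix}0&\psi(d-1)\\ \psi(d)/\psi(-1)&0\end{bmatrix},
\qquad
\rho(\A(\theta,g))^2=\frac{\psi(d)\psi(d-1)}{\psi(-1)} .
\end{equation*}
The last expression is strictly increasing in $d$ and equals $1$ at $d=0$.
Hence $\gamma_\theta=3-\theta^{-1}$ by Lemma~\ref{lem:exact}. For $\bar C=1$,
Theorem~\ref{thm:main} returns the dose $1$ and the decay rate $2$.

For $\bar\gamma=1$, Theorem~\ref{thm:perf} returns the dose $1/2$. The program
printed in \cite[Theorem~8]{ZOS} asks only that $\rho(\A(\theta,e^v))\leq1$ for
some $v$. It therefore accepts the cheapest dose $\theta=2/5$, with $e^v=1/2$.
The decay rate at this dose is $1/2<\bar\gamma$, so the correction is needed.

Finally, let both sojourn times be exponential with mean one. Then $\A$ is
finite exactly when $d<0$, and in that case $\rho(\A)^2=1/(d(d-2))$. The
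spectral constraint becomes $d\leq1-\sqrt2$. For $\bar C=1$,
Theorem~\ref{thm:unbounded} returns the dose $1$ and the decay rate $3-\sqrt2$.
This agrees with the first-moment equation of the Markov jump system, whose
matrix $\left[\begin{smallmatrix}-2&1\\1&-4\end{smallmatrix}\right]$ has the
eigenvalues $-3\pm\sqrt2$.

\section{Conclusion}

We derived the theorem of Zhao, Ogura, and Sugimoto from two series with
nonnegative terms. The geometric series~\eqref{eq:identity} ties the spectral
constraint to the decay rate, and the power series~\eqref{eq:expansion} shows
that the constraint is convex for posynomial data. The same two formulas give
the budget-constrained theorem without a bound on the sojourn times and, with
that bound, a corrected performance-constrained theorem.

\end{document}
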